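\documentclass[journal]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{proposition}{Proposition}[section]

\newcommand*{\X}{\mathcal{X}}
\newcommand*{\Y}{\mathcal{Y}}
\newcommand*{\T}{\mathcal{T}}

\title{Relaxing Implied Integer Variables Can Make Branch-and-Cut Proofs for Protection Placement Exponentially Longer}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
This paper examines the integer programs of [Sou 2018] for minimum cost protection of power network measurements against false data injection. Some of their variables can be declared continuous without changing the optimum, and the computational effect of doing so was left open. The relaxation never shortens the shortest branch-and-cut proof of optimality. It is shown that in the worst case it lengthens this proof from polynomial size to $2^{\Omega(n^\varepsilon)}$, where $n$ is the number of buses and $\varepsilon>0$ is a constant. The instances have degree at most six and costs in $\{0,1,2\}$. On them, both the Miller-Tucker-Zemlin formulation and the domination formulation have polynomial size branch-and-bound trees that branch on single binary variables and use no cuts. The lower bound for the mixed integer versions allows arbitrary split disjunctions, arbitrary split cuts and branching on arbitrary hyperplanes, but not presolve. For the domination formulation, the same separation holds for unit cost PMU placement with zero-injection buses.
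\end{abstract}

\begin{IEEEkeywords}
Power system state estimation, protection placement, implied integrality, branch-and-cut, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A false data injection attack alters power network measurements in a way that residual tests cannot detect \cite{LNR09}. Such attacks are ruled out if the protected measurements alone make the network observable \cite{DS10,KCD80}. Sou \cite{Sou18} gives two exact integer programs for the cheapest such selection of meters and phasor measurement units (PMUs). The first expresses graph connectivity by Miller-Tucker-Zemlin (MTZ) constraints \cite{DL91}. The second is a domination formulation, originating in \cite{Aminifar10}, for networks without line flow measurements. Reference \cite{Sou18} also observes that, owing to total unimodularity, the meter and assignment variables of both programs can be declared continuous. One might expect fewer integer variables to make the programs easier. However, in the experiments of \cite{Sou18} the mixed integer versions are slower on the largest networks, and the effect of the relaxation is left as a question for further study.

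This paper answers the worst-case form of that question for the size of optimality proofs. Networks with $n$ buses are constructed on which both pure integer programs have polynomial size branch-and-bound trees of the simplest kind. Both mixed integer programs need branch-and-cut proofs of size $2^{\Omega(n^\varepsilon)}$ for a constant $\varepsilon>0$, even with arbitrary split disjunctions, split cuts and branching on continuous variables. The two versions of each program have the same variables, the same linear relaxation and the same optimal cost. They differ only in which variables are declared integer.

Variables of this kind are called implied integers. Their detection is a standard presolve step with measured benefits \cite{ABGRW20}, and \cite{HW25} develops their polyhedral theory, including the totally unimodular case. The closest earlier examples each defeat only one of the two components of branch-and-cut. In the example of Cook, Kannan and Schrijver \cite{CKS90}, a continuous variable prevents split cuts from terminating, but a few branchings suffice. Dadush and Tiwari \cite{DT20} give a compact mixed integer program that needs exponentially large trees with general disjunctions. After a shift its continuous variables are implied integers, but one split cut per variable solves it. See \cite{BCDJ22} for a general comparison of branching and cutting. The interpolation lower bounds of \cite{Pudlak97,Dash10,GP24} apply to pure integer programs, and thus do not by themselves distinguish the two declarations. To the best of our knowledge, no superpolynomial loss from relaxing totally unimodular implied integers was previously known, for any program, when both general branching and split cuts are allowed.

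The new ingredient is a subnetwork in which every integer assignment of injections records a computation on the PMU decisions, while one fractional assignment records nothing. The computation uses permutations in the manner of Barrington \cite{Barrington89} and Ben-Or and Cleve \cite{BC92}, and hiding it by averaging resembles Kilian's randomization \cite{Kilian88}. The short tree checks the record by bisection, as in the games of Pudl\'ak and Buss \cite{PB95}. The lower bound rests on the theorems of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS20} and of Ben-Sasson and Wigderson \cite{BW01}, and adapts a binary search argument of Gl\"aser and Pfetsch \cite{GP24}.

{\bf Outline:} Section~\ref{sec:problem} recalls the formulations, defines optimality certificates and states the main result. Section~\ref{sec:construction} constructs the instances. Section~\ref{sec:upper} gives the short certificates for the pure integer programs. Section~\ref{sec:lower} proves the lower bound for the mixed integer programs. Section~\ref{sec:pmu} treats unit cost PMU placement.

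\section{Problem statement} \label{sec:problem}
Let $(V,E)$ be a connected network of buses and lines, and let $n=|V|$. The notation $j\sim i$ means $\{i,j\}\in E$, and $[m]=\{1,\ldots,m\}$. Variables $x_i$ and $z_i$ indicate protection of the injection and of the PMU at bus $i$, at integer costs $c_i^I$ and $c_i^P$. They are fixed to zero where the device is absent. A zero-injection bus has an injection of cost zero. No instance in this paper has line flow measurements, so the corresponding variables of \cite{Sou18} are omitted. Write
\[
\hat z_i := z_i+\sum_{j\sim i} z_j .
\]
Both formulations minimize $\sum_i (c_i^I x_i+c_i^P z_i)$.

In the \emph{domination formulation}, $w_{ij}$ assigns the injection at $j$ to bus $i$, where $j=i$ or $j\sim i$. The constraints are $\sum_i z_i\ge1$ and, for all $i\in V$,
\begin{subequations}\label{eqn:dom}
\begin{align}
& \hat z_i+w_{ii}+\sum_{j\sim i}w_{ij}\ge 1, \label{eqn:dom_cover}\\
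& w_{ii}+\sum_{j\sim i}w_{ji}\le x_i. \label{eqn:dom_load}
\end{align}
\end{subequations}
In the \emph{MTZ formulation}, a node $0$ is joined to every bus, and $\bar{\mathcal A}$ contains both orientations of every edge of the enlarged graph. The variables $f_{ij}$ select a spanning tree directed towards $0$, and $w_{ei}$ assigns the injection at $i$ to an incident line $e$. The constraints are
\begin{subequations}\label{eqn:mtz}
\begin{align}
& n f_{ij}+(n-2)f_{ji}+u_i-u_j\le n-1, \;\; (i,j)\in\bar{\mathcal A}, \label{eqn:mtz_u}\\
& \sum_{j:(i,j)\in\bar{\mathcal A}} f_{ij}=1, \quad i\in V, \label{eqn:mtz_out}\\
& \sum_{i\in V} f_{i0}\ge1, \qquad \sum_{(i,j)\in\bar{\mathcal A}}f_{ij}=n, \label{eqn:mtz_total}\\
& f_{0i}+f_{i0}\le \hat z_i, \quad i\in V, \label{eqn:mtz_root}\\
& f_{ij}+f_{ji}\le w_{ei}+w_{ej}, \quad e=\{i,j\}\in E, \label{eqn:mtz_line}\\
& \sum_{e\ni i}w_{ei}\le x_i, \quad i\in V. \label{eqn:mtz_load}
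\end{align}
\end{subequations}
The $u$ variables lie in $[0,n]$ and all others in $[0,1]$. In the \emph{pure} versions all variables are integer. In the \emph{mixed} versions only $z$ and $f$ are integer. The pure and mixed versions are problems (15) and (16) of \cite{Sou18} for MTZ, and problems (20) and (21) for domination. It is shown there that all four have the same optimal cost.

Let this cost be $K+1$. Let $Q$ be the polytope of vectors $v$ that satisfy the linear constraints of a formulation and have cost at most $K$. It is the same for the pure and the mixed version. Even if an optimal placement is given to it, a solver must still show that no point of $Q$ meets the integrality requirements. A \emph{certificate} of this fact is a finite binary tree in which every internal node imposes one inequality on each of its two children. The pair of inequalities has one of two forms:
\begin{enumerate}[label=(T\arabic*)]
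\item $\alpha^Tv\le\alpha_0$ and $\alpha^Tv\ge\alpha_0+1$, where $\alpha$ and $\alpha_0$ are integer and $\alpha$ is zero on the continuous variables;
\item $\alpha^Tv\le\alpha_0$ and $\alpha^Tv>\alpha_0$, with arbitrary real $\alpha$ and $\alpha_0$.
\end{enumerate}
Every leaf must be \emph{infeasible}, meaning that no point of $Q$ satisfies all inequalities on its path from the root. The \emph{size} is the number of leaves. A certificate is \emph{elementary} if every pair is $v_j\le0$ and $v_j\ge1$ for a binary variable $v_j$.

Certificates model branch-and-cut. A split cut at a node is an inequality $\alpha^Tv\le\alpha_0$ that is valid on both sides of some (T1) pair. This class includes Gomory mixed integer, mixed integer rounding and lift-and-project cuts \cite{CCZ14}. To add the cut, apply (T2), and close the child with $\alpha^Tv>\alpha_0$ by that (T1) pair. Hence a run with $N_1$ branchings and $N_2$ split cuts, of any rank and with any coefficients, yields a certificate of size at most $N_1+2N_2+1$. Likewise, a cut derived from $t$ simultaneous splits adds at most $2^t$ leaves. Presolve steps that change the formulation or its integrality declarations are outside the model.

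Every certificate for a mixed version is also a certificate for the pure version. Thus the relaxation never reduces the minimum size. The main result specifies how much it can increase it.

\begin{proposition}\label{thm:main}
There are a constant $\varepsilon>0$ and instances with arbitrarily large $n$ for which the following holds. The network is connected, has maximum degree at most six and has no line flow measurements. Every PMU costs $2$ and every injection costs $0$ or $1$. For each of the formulations (\ref{eqn:dom}) and (\ref{eqn:mtz}),
\begin{enumerate}[label=(\alph*)]
\item the pure version has an elementary certificate of size $O(n^9)$,
\item every certificate for the mixed version has size $2^{\Omega(n^\varepsilon)}$.
\end{enumerate}
\end{proposition}

The proof occupies Sections~\ref{sec:construction} to \ref{sec:lower}. On networks of bounded degree, enumeration of $z$ and $f$ gives a certificate of size $2^{O(n)}$. Therefore (b) is best possible up to the value of $\varepsilon$.

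\section{Construction of the instances} \label{sec:construction}
The network encodes an unsatisfiable Boolean formula $\Psi$. It also contains subnetworks, called tracks, whose integer solutions reveal why $\Psi$ is unsatisfiable.

\subsection{The formula}
Let $\Gamma$ be a connected simple $3$-regular graph with vertex set $[r]$ and edge set $[s]$, where $s=3r/2$. It is chosen so that every set of between $r/3$ and $2r/3$ vertices is left by $\Omega(s)$ edges. Such graphs exist for all large even $r$ \cite{Bollobas88}. Put $\chi_r=1$ and $\chi_\nu=0$ for $\nu<r$. The \emph{parity equations} of $\Gamma$ ask for one bit per edge such that the three bits at each vertex $\nu$ sum to $\chi_\nu$ modulo $2$. Adding all the equations gives $0=1$, so they have no solution.

Let $m=s^\kappa$, where $\kappa\ge3$ is the constant of Proposition~\ref{thm:lifting} below. The bit of edge $k$ is selected from a table $b_{k1},\ldots,b_{km}$ by selectors $a_{k1},\ldots,a_{km}$. There are also auxiliary variables $a'_{kp}$ for $p\in[m-1]$. The clauses of $\Psi$ are as follows.
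\begin{enumerate}[label=(C\arabic*)]
\item For $k\in[s]$ and $p\in[m]$, the clause $\neg a'_{k,p-1}\vee a_{kp}\vee a'_{kp}$. Literals involving $a'_{k0}$ or $a'_{km}$ are omitted.
\item For $k\in[s]$ and $p<p'$, the clause $\neg a_{kp}\vee\neg a_{kp'}$.
\item For each vertex $\nu$ with edges $k_1,k_2,k_3$, all $p_1,p_2,p_3\in[m]$ and all bits with $\beta_1+\beta_2+\beta_3\not\equiv\chi_\nu \pmod 2$, the clause
\[
\bigvee_{j=1}^3\big(\neg a_{k_jp_j}\vee (b_{k_jp_j}\ne\beta_j)\big).
\]
\end{enumerate}
Clauses (C1) and (C2) select exactly one entry of each table, and (C3) imposes the parity equations on the selected entries. Hence $\Psi$ is unsatisfiable.

\subsection{The network}
A bus has a PMU or an injection measurement only where this is stated.

\emph{Cells.} For a variable $q$ of $\Psi$, a \emph{$q$-cell} consists of three mutually adjacent buses: two \emph{literal buses} $q^0,q^1$ and a \emph{guard}. Each literal bus has a PMU of cost $2$. Bus $q^\beta$ stands for the literal $q=\beta$. Every use of a variable below creates a new cell.

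\emph{Clause buses.} Each clause has a bus with an injection of cost $1$. For each literal $q=\beta$ of the clause, this bus is joined to $q^\beta$ in a new $q$-cell.

\emph{Tracks.} There is one track for each $\nu\in\{0,\ldots,r\}$. Let $\delta_\nu$ be the set of edges of $\Gamma$ with exactly one end in $[\nu]$, so that $\delta_0=\delta_r=\emptyset$. A track has four \emph{lanes} $\ell=(\sigma,\rho)\in\mathbb Z_2^2$ and $T=4sm$ \emph{stages}. Stage $t$ has a \emph{control variable} and a permutation $\pi_t$ of the lanes.

The stages are grouped into consecutive \emph{blocks} of four. The blocks $\tau=1,\ldots,sm$ correspond to the pairs $(k,p)\in[s]\times[m]$, in the same order in every track. The controls in block $(k,p)$ are $a_{kp},b_{kp},a_{kp},b_{kp}$, in this order. If $k\notin\delta_\nu$, all four permutations are the identity. If $k\in\delta_\nu$, then
\begin{equation}\label{eqn:perm}
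\pi_t(\sigma,\rho)=
\begin{cases}
(\sigma,\rho+1) & \text{if the control is } a_{kp},\\
(\sigma+\rho,\rho) & \text{if the control is } b_{kp}.
\end{cases}
\end{equation}
Write $\pi_t^1=\pi_t$, and let $\pi_t^0$ be the identity. The buses of the track are the following.
\begin{itemize}
\item \emph{Lane buses} $(t,\ell)$ for $0\le t\le T$. Those with $t<T$ are zero-injection buses. Those with $t=T$ have an injection of cost $1$.
\item A zero-injection \emph{source}. It is joined to the four buses $(0,\ell)$ and to both literal buses of a new $a_{11}$-cell.
\item For each $t\in[T]$, lane $\ell$ and $\beta\in\{0,1\}$, a zero-injection \emph{gate} $h(t,\ell,\beta)$ and an adjacent \emph{companion}. The gate is joined to its \emph{tail} $(t-1,\ell)$ and its \emph{head} $(t,\pi_t^\beta(\ell))$. Let $q$ be the control of stage $t$. In a new $q$-cell, $q^\beta$ is joined to the companion and $q^{1-\beta}$ to the gate.
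\end{itemize}
The cells are attached to the track but are not counted as part of it.

\emph{Links.} Finally, the cells of each variable $q$ are ordered cyclically. For each cell, a \emph{link} bus is joined to $q^0$ in that cell and to $q^1$ in the next cell.

The cells of one variable are connected through the links. Each track is connected and meets cells of all $a$ and $b$ variables. Each clause bus meets a cell of an $a$ variable, and each cell of an $a'$ variable meets a clause bus. Hence the network is connected. Sources and clause buses have degree at most six, and all other buses have degree at most four. There are $4rm^3$ clauses (C3), $O(sm^2)$ other clauses and $O(s^2m)$ track buses. Therefore
\begin{equation}\label{eqn:n}
n=\Theta(sm^3)=\Theta(s^{3\kappa+1}).
\end{equation}
Let $n_c$ be the number of cells, and define $Q$ using
\[
K:=2n_c+3(r+1).
\]
Propositions~\ref{thm:points} and \ref{thm:structure} will confirm that the optimal cost is $K+1$.

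\subsection{Test points}
Let $\X=[m]^s$ and $\Y=\{0,1\}^{s\times m}$. A pair $(\xi,b)\in\X\times\Y$ defines a truth assignment: the tables are given by $b$, $a_{kp}=1$ exactly when $p=\xi_k$, and $a'_{kp}=1$ exactly when $p<\xi_k$. This assignment satisfies (C1) and (C2).

\begin{proposition}\label{thm:points}
Each formulation has an integer solution of cost $K+1$. In addition, it has \emph{test points} $v(\xi,b)$, for $(\xi,b)\in\X\times\Y$, such that
\begin{enumerate}[label=(\alph*)]
\item the coordinates $z$, $f$ and $u$ are integer, and the coordinates $x$ and $w$ are multiples of $1/4$,
\item $v(\xi,b)$ satisfies all constraints of $Q$, except that (\ref{eqn:dom_cover}), respectively (\ref{eqn:mtz_root}), fails exactly at the buses of the clauses falsified by $(\xi,b)$,
\item $v(\xi,b)=v'(\xi)+v''(b)$ for some maps $v'$ and $v''$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
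In every $q$-cell protect only the PMU at $q^\beta$, where $\beta$ is the value of $q$. Set $x_i=1$ at the zero-injection buses, $x_i=3/4$ at the buses $(T,\ell)$ and $x_i=0$ elsewhere. The cost is $K$.

Call gate $h(t,\ell,\beta)$ \emph{open} if $\beta$ is the value of its control, and \emph{closed} otherwise. Give each bus a parent as follows.
\begin{itemize}
\item The parent of $(0,\ell)$ is the source. For $t\ge1$, the parent of $(t,\ell)$ is the unique open gate with head $(t,\ell)$.
\item The parent of an open gate is its tail.
\item The parent of the companion of a closed gate is that gate.
\item The parent of every other bus is node $0$.
\end{itemize}
This is a spanning tree. In each track it contains four paths, disjoint except for the source, from the source to the buses $(T,\ell)$. Put $\omega_i=1/4$ for lane buses and open gates, and $\omega_i=1$ for companions of closed gates. For each bus $i$ with parent $j\ne0$ and $e=\{i,j\}$, set
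\[
\begin{array}{lll}
w_{ij}=\omega_i, & w_{ii}=1-\omega_i & \text{in (\ref{eqn:dom})},\\
w_{ej}=\omega_i, & w_{ei}=1-\omega_i & \text{in (\ref{eqn:mtz})}.
\end{array}
\]
All other $w$ variables are zero. In (\ref{eqn:mtz}), set $f_{ij}=1$ if $j$ is the parent of $i$ and $f_{ij}=0$ otherwise. Let $u_i$ be $n$ minus the depth of $i$.

The left side of (\ref{eqn:dom_load}) or (\ref{eqn:mtz_load}) is $4\cdot\frac14$ at a source. It is $\frac34+\frac14$ at an open gate or a lane bus with $t<T$. It is $\frac34$ at $(T,\ell)$, $1$ at a closed gate and $0$ elsewhere. Thus these constraints hold. Constraint (\ref{eqn:mtz_line}) holds by construction, as do $\sum_iz_i\ge1$ and (\ref{eqn:dom_cover}) at buses whose parent is not $0$. Constraints (\ref{eqn:mtz_u}) to (\ref{eqn:mtz_total}) hold because the tree has depth $2T+2\le n-1$. It remains to check $\hat z_i\ge1$ at the buses with parent $0$. This holds at cell buses, links, sources, closed gates and companions of open gates. At a clause bus it holds exactly when the clause is true. This proves (a) and (b).

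Bus $(t,\ell)$ has depth $2t+2$ and $\omega=1/4$ for every $(\xi,b)$. The coordinates belonging to a gate, its companion or their incident edges depend only on whether the gate is open. Each $z$ coordinate depends on one variable of $\Psi$, and all remaining coordinates are constant. Hence every coordinate is a function of $\xi$ alone or of $b$ alone, which proves (c).

For the integer solution, take $b=0$ and any $\xi$. Exactly one clause is false, namely a clause (C3) at vertex $r$. Protect the injection at its bus, make an adjacent literal bus its parent, and give it $\omega=0$. In each track, put $\omega=1$ along one of the four paths and $\omega=0$ along the other three. Put $x=0$ at the end of the first path and $x=1$ at the ends of the others. With $w$, $f$ and $u$ defined as before, all constraints of the formulation hold, and the cost is $K+1$.
\end{IEEEproof}

Property (c) depends on the equal split among the four lanes. In an integer solution one path is distinguished, and its position depends jointly on $\xi$ and $b$. The next section makes use of this.

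\section{Short certificates for the pure integer formulations} \label{sec:upper}
The two formulations are treated together. For adjacent buses $i,j$ and $e=\{i,j\}$, define
\[
\phi_{ij}:=w_{ji}-w_{ij}\ \text{ in (\ref{eqn:dom})},\qquad
\phi_{ij}:=w_{ei}-f_{ij}\ \text{ in (\ref{eqn:mtz})}.
\]
It can be read as the net amount of injection that $i$ passes to $j$. In both linear relaxations, for every bus $i$,
\begin{subequations}
\begin{align}
& \phi_{ij}+\phi_{ji}\ge0 \quad \text{for all } j\sim i, \label{eqn:F1}\\
& \sum_{j\in J}\phi_{ij}\le x_i \quad\text{for every set $J$ of neighbors of $i$}, \label{eqn:F2}\\
& \sum_{j\sim i}\phi_{ij}\le x_i+\hat z_i-1. \label{eqn:F3}
\end{align}
\end{subequations}
For domination, (\ref{eqn:F1}) holds with equality, (\ref{eqn:F2}) follows from (\ref{eqn:dom_load}), and (\ref{eqn:F3}) is (\ref{eqn:dom_load}) minus (\ref{eqn:dom_cover}). For MTZ, (\ref{eqn:F1}) is (\ref{eqn:mtz_line}) and (\ref{eqn:F2}) follows from (\ref{eqn:mtz_load}). Inequality (\ref{eqn:F3}) follows from (\ref{eqn:mtz_load}) and $\sum_{j\sim i}f_{ij}=1-f_{i0}\ge1-\hat z_i$.

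In a track, let $\mu_t(\ell)$ be the amount arriving at bus $j=(t,\ell)$. That is, $\mu_0(\ell)=\phi_{ij}$ with $i$ the source, and for $t\ge1$, $\mu_t(\ell)$ is the sum of $\phi_{hj}$ over the two gates $h$ with head $j$. For track $\nu$ and $0\le\tau\le sm$, put
\begin{equation}\label{eqn:lambda}
\lambda_{\nu,\tau}:=\mu_{4\tau}(1,0)+\mu_{4\tau}(1,1).
\end{equation}
This is a signed sum of at most eight variables, all of which are binary in the pure versions.

\begin{proposition}\label{thm:structure}
Every point of $Q$, integer or not, has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each variable $q$ of $\Psi$ there is a number $z[q]$ such that $z_{q^1}=z[q]$ and $z_{q^0}=1-z[q]$ in every $q$-cell.
\item For each clause, the $z$ values of its literals sum to at least $1$.
\item Let block $\tau$ correspond to $(k,p)$. If $k\notin\delta_\nu$, then $\lambda_{\nu,\tau}=\lambda_{\nu,\tau-1}$. If $k\in\delta_\nu$ and $z[a_{kp}],z[b_{kp}]\in\{0,1\}$, then
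\[
\lambda_{\nu,\tau}=
\begin{cases}
1-\lambda_{\nu,\tau-1} & \text{if } z[a_{kp}]=z[b_{kp}]=1,\\
\lambda_{\nu,\tau-1} & \text{otherwise}.
\end{cases}
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A literal bus $j$ has $x_j=0$. By (\ref{eqn:F2}) and (\ref{eqn:F1}), $\phi_{ij}\ge0$ for each of its neighbors $i$. All neighbors of a guard, link or clause bus $i$ are literal buses. For such $i$, (\ref{eqn:F3}) therefore gives
\begin{equation}\label{eqn:simple}
x_i+\hat z_i\ge1.
\end{equation}
Applied to the guard of a cell $C$, this shows that the excess $\epsilon_C:=z_{q^0}+z_{q^1}-1$ is nonnegative.

Sum (\ref{eqn:F3}) over the buses $i$ of one track. The left side is nonnegative, because lines within the track satisfy (\ref{eqn:F1}) and all other lines lead to literal buses. On the right side, the source contributes at most $1+\epsilon_C$, where $C$ is its cell. A gate and its companion together contribute at most the excess of their cell. A lane bus contributes $x_i-1\le0$. Hence
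\begin{equation}\label{eqn:track}
0\le\sum_i\sum_{j\sim i}\phi_{ij}\le\sum_{C\text{ attached}}\epsilon_C+\sum_\ell x_{(T,\ell)}-3.
\end{equation}
The PMU cost is $2n_c+2\sum_C\epsilon_C$, and no cell is used twice. By (\ref{eqn:track}), the total cost is at least
\[
K+\sum_C\epsilon_C+\sum_{\text{clause buses } i}x_i .
\]
Since the cost is at most $K$, all excesses vanish and $x_i=0$ at all clause buses. Now (\ref{eqn:simple}) at a link states that $z_{q^1}$ does not decrease from one $q$-cell to the next. The order is cyclic, so (a) follows. At the clause buses, (\ref{eqn:simple}) gives (b).

The cost bound also forces $\sum_\ell x_{(T,\ell)}=3$ in every track. Thus every inequality used in (\ref{eqn:track}) is tight. Specifically, $\phi_{ij}=-\phi_{ji}$ within a track, $\phi_{ij}=0$ from a track bus to a literal bus, $x_i=1$ at the zero-injection buses, and (\ref{eqn:F3}) is an equality at every track bus.

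Consider a gate $h=h(t,\ell,\beta)$ with tail $i$, head $j$, companion $h'$ and control $q$. Put $\zeta=z_{q^\beta}$. Equality at $h'$ gives $\phi_{hh'}=1-\zeta$. Equality at $h$ then gives $\phi_{hi}+\phi_{hj}=0$, that is, $\phi_{ih}=\phi_{hj}$. Call this common value the flow through $h$. Inequality (\ref{eqn:F2}) at $h$, with $J=\{i,h'\}$ and with $J=\{j,h'\}$, shows that its absolute value is at most $\zeta$.

Equality at the source gives $\sum_\ell\mu_0(\ell)=1$. Equality at $(t-1,\ell)$ shows that $\mu_{t-1}(\ell)$ is the sum of the flows through $h(t,\ell,0)$ and $h(t,\ell,1)$. Consequently $\sum_\ell\mu_t(\ell)=1$ for all $t$, and $\mu_t=\mu_{t-1}$ whenever $\pi_t$ is the identity. This proves (c) for $k\notin\delta_\nu$.

If the control has $z[q]=\beta\in\{0,1\}$, the gates $h(t,\ell,1-\beta)$ carry no flow. Hence $\mu_t(\pi_t^\beta(\ell))=\mu_{t-1}(\ell)$. Let $k\in\delta_\nu$, and let $\beta=z[a_{kp}]$ and $\beta'=z[b_{kp}]$ be binary. By (\ref{eqn:perm}), the four stages of the block act as
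\begin{align*}
(\sigma,\rho)&\mapsto(\sigma,\rho+\beta)\mapsto(\sigma+\beta'\rho+\beta\beta',\rho+\beta)\\
&\mapsto(\sigma+\beta'\rho+\beta\beta',\rho)\mapsto(\sigma+\beta\beta',\rho).
\end{align*}
Together with (\ref{eqn:lambda}) and $\sum_\ell\mu_t(\ell)=1$, this proves (c).
\end{IEEEproof}

By (a) and (b), a point of $Q$ with integer $z$ would satisfy $\Psi$. No such point exists, so the optimal cost is $K+1$. By (c), in an integer solution track $\nu$ adds up, modulo $2$, the selected bits of the edges in $\delta_\nu$. A partial sum can be inspected by branching on a constant number of variables. This leads to part (a) of Proposition~\ref{thm:main}.

\begin{proposition}\label{thm:upper}
The pure version of each formulation has an elementary certificate of size $O(n^9)$.
\end{proposition}
\begin{IEEEproof}
The tree is described as an adaptive procedure. To \emph{read} $z[q]$ means to branch on $z_{q^1}$ in one fixed $q$-cell. To read $\lambda_{\nu,\tau}$ means to branch on each of its variables, after which it has a known integer value. Variables already fixed are skipped. All congruences are modulo $2$.

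\emph{Step 1: locating a vertex.} Define the bit
\[
D_\nu\equiv\lambda_{\nu,0}+\lambda_{\nu,sm}+\chi_1+\cdots+\chi_\nu .
\]
It is read with at most $16$ branchings. Read $D_0$ and $D_r$. Since $\delta_0=\delta_r=\emptyset$, Proposition~\ref{thm:structure}(c) shows that the node is infeasible unless $D_0=0$ and $D_r=1$. In the remaining case, bisection with at most $\lceil\log_2r\rceil$ further readings finds $\nu\in[r]$ with $D_{\nu-1}=0$ and $D_\nu=1$.

\emph{Step 2: reading its edges.} For each of the three edges $k$ at $\nu$, read $z[a_{k1}],z[a_{k2}],\ldots$ until the value $1$ appears, say at index $p_k$. Then read $\beta_k:=z[b_{kp_k}]$. The inequalities of Proposition~\ref{thm:structure}(b) for (C1) add up to $\sum_pz[a_{kp}]\ge1$, so the node is infeasible if no $1$ appears. If $\sum_k\beta_k\not\equiv\chi_\nu$, the node is infeasible by a clause (C3). Assume from now on that $\sum_k\beta_k\equiv\chi_\nu$.

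\emph{Step 3: locating a block.} Let $J_\tau$ be the set of edges $k$ at $\nu$ for which $(k,p_k)$ is among the first $\tau$ blocks. Define the bit
\[
D'_\tau\equiv\lambda_{\nu-1,\tau}+\lambda_{\nu,\tau}+\sum_{k\in J_\tau}\beta_k .
\]
The values $D'_0$ and $D'_{sm}$ are already known, and
\[
D'_0+D'_{sm}\equiv D_{\nu-1}+D_\nu\equiv1.
\]
Bisection with at most $\lceil\log_2(sm)\rceil$ readings finds $\tau$ with $D'_{\tau-1}\ne D'_\tau$. Let block $\tau$ correspond to $(k,p)$. Read $z[a_{kp}]$ and $z[b_{kp}]$, and stop.

Suppose that a point of $Q$ belongs to the resulting leaf. The sets $\delta_{\nu-1}$ and $\delta_\nu$ differ exactly in the edges at $\nu$. By Proposition~\ref{thm:structure}(c), the parity of $\lambda_{\nu-1,\tau}+\lambda_{\nu,\tau}$ differs from its value at $\tau-1$ exactly when $k$ is an edge at $\nu$ and $z[a_{kp}]z[b_{kp}]=1$. There are three cases.
\begin{itemize}
\item If $k$ is not at $\nu$, then neither this parity nor $J_\tau$ changes.
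\item If $k$ is at $\nu$ and $p\ne p_k$, then $z[a_{kp}]=0$ by (C2). Again neither changes.
\item If $k$ is at $\nu$ and $p=p_k$, then this parity and the sum over $J_\tau$ both change by $\beta_k$.
\end{itemize}
In each case $D'_{\tau-1}=D'_\tau$, a contradiction. Thus every leaf is infeasible.

The three steps multiply the number of leaves by at most $(8r)^{16}$, $(2m+1)^3$ and $4(2sm)^{16}$ respectively. The product is $O(s^{32}m^{19})$. Since $m\ge s^3$, this is $O(s^9m^{27})$, which is $O(n^9)$ by (\ref{eqn:n}).
\end{IEEEproof}

\section{Lower bound for the mixed integer formulations} \label{sec:lower}
A \emph{triangle} is a set of the form
\[
\{A>B\}:=\{(\xi,b)\in\X\times\Y \mid A(\xi)>B(b)\}
\]
for real functions $A$ and $B$. Since $\X$ and $\Y$ are finite, a nonstrict inequality defines a triangle as well. In particular, the complement of a triangle is a triangle.

Let $\T$ be a family of triangles. A \emph{derivation} of $U$ from $\T$ is a sequence of triangles ending in $U$, each of which belongs to $\T$, is empty, or is contained in the union of at most two earlier ones. Derivations of $\X\times\Y$ are the triangle-dags of \cite{GGKS20}. The following statement is the lower bound in the lifting theorem proved there.

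\begin{proposition}[{\cite{GGKS20}}]\label{thm:lifting}
There are an integer $\kappa\ge3$ and a constant $c>0$ such that the following holds for all large $s$ and $m=s^\kappa$. Let $F$ be an unsatisfiable set of clauses in $s$ variables, every resolution refutation of which contains a clause with at least $W$ literals. Let $\T_F$ consist of the triangles $S$ for which some single clause of $F$ is falsified by $(b_{1\xi_1},\ldots,b_{s\xi_s})$ for all $(\xi,b)\in S$. Then every derivation of $\X\times\Y$ from $\T_F$ has length at least $s^{cW}$.
\end{proposition}

Let $F$ be the parity equations of $\Gamma$, written as four clauses per vertex. By \cite{BW01}, $W$ can be taken to be the minimum number of edges leaving a set of between $r/3$ and $2r/3$ vertices. Thus $W=\Omega(s)$.

It remains to convert a certificate into a derivation. The next statement removes one branching assumption at a small cost. It recasts the binary search of \cite{GP24} in terms of triangles, and needs no bound on coefficients. Put
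\[
\Lambda:=\lceil\log_2(|\X|+1)\rceil=O(s\log s).
\]

\begin{proposition}\label{thm:remove}
Let $U$ be a triangle with complement $\bar U$. If $\X\times\Y$ has a derivation of length $L$ from $\T\cup\{\bar U\}$, then $U$ has a derivation of length at most $3\Lambda L$ from $\T$.
\end{proposition}
\begin{IEEEproof}
Write $U=\{A>B\}$. Replace each value of $A$ or $B$ by the number of distinct values of $A$ not exceeding it. This preserves $U$, and both functions now take values in $\{0,\ldots,2^\Lambda-1\}$. Put $A_j=\lfloor A/2^j\rfloor$, $B_j=\lfloor B/2^j\rfloor$ and $U_j=\{A_j>B_j\}$. Then $U_\Lambda=\emptyset$, $U_0=U$ and $U_j=U_{j+1}\cup R_j$, where
\[
R_j=\{A_{j+1}=B_{j+1},\ A_j\text{ odd},\ B_j\text{ even}\}\subseteq U .
\]
Fix $j<\Lambda$. For a triangle $S$, let $S^*:=U_{j+1}\cup(R_j\cap S)$. This is again a triangle. Indeed, write $S=\{A'>B'\}$ with $A'$ and $B'$ taking values in $(0,1)$. Then $S^*=\{A''>B''\}$ for
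\begin{align*}
A''&=2A_{j+1}+\begin{cases}A'&\text{if $A_j$ is odd},\\0&\text{otherwise},\end{cases}\\
B''&=2B_{j+1}+\begin{cases}B'&\text{if $B_j$ is even},\\1&\text{otherwise}.\end{cases}
\end{align*}

Suppose that $U_{j+1}$ has been derived from $\T$. Append the given derivation with every $S$ replaced by $S^*$. If $S\subseteq S_1\cup S_2$, then $S^*\subseteq S_1^*\cup S_2^*$. If $S$ is empty or equal to $\bar U$, then $S^*=U_{j+1}$. If $S\in\T$, insert $S$ itself before $S^*$ and use $S^*\subseteq U_{j+1}\cup S$. Hence all steps are valid. At most $2L$ triangles are appended, and the last one is $(\X\times\Y)^*=U_j$. Starting from $U_\Lambda=\emptyset$, this derives $U$ in at most $1+2\Lambda L\le3\Lambda L$ steps.
\end{IEEEproof}

As in \cite{GP24}, the factor $3\Lambda$ will be paid only for the smaller subtree at each node. This gives part (b) of Proposition~\ref{thm:main}.

\begin{proposition}\label{thm:lower}
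Every certificate for the mixed version of either formulation has size $2^{\Omega(s)}=2^{\Omega(n^\varepsilon)}$, where $\varepsilon=1/(3\kappa+1)$.
\end{proposition}
\begin{IEEEproof}
Write each equation of $Q$ as two inequalities, and let $d=O(n^2)$ be the number of variables. The \emph{violation set} of a linear inequality, strict or not, is the set of pairs $(\xi,b)$ whose test point violates it. By Proposition~\ref{thm:points}(c), every violation set is a triangle.

Put $\eta=\log_2(3\Lambda+1)$. The following claim is proved by induction on $N$. If the subtree at a node has $N$ leaves, then $\X\times\Y$ has a derivation of length at most $2(d+1)N^\eta$ from the family $\T$ of violation sets of the inequalities in force at that node. These are the inequalities of $Q$ and those on the path from the root.

At a leaf the inequalities in force have no common solution. By Helly's theorem, the same is true of some subsystem of at most $d+1$ of them. By Motzkin's transposition theorem \cite{Schrijver86}, a nonnegative combination of this subsystem is $0\le-1$ or $0<0$. Here a combination is strict if a strict inequality has a positive multiplier. Form the combination one term at a time. A point that violates the sum of two inequalities violates at least one of them. Thus the violation sets of the terms and of the partial sums form a derivation of $\X\times\Y$, of length at most $2(d+1)$.

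At an internal node, let the two subtrees have $N_1\le N_2$ leaves. Every test point satisfies exactly one of the two inequalities of the node. This is clear for (T2). For (T1) it holds because $z$ and $f$ are integer at the test points. Let $U$ be the violation set of the inequality of the second child. That of the first child is then $\bar U$. By induction for the first child and Proposition~\ref{thm:remove}, $U$ can be derived from $\T$ in at most $3\Lambda\cdot2(d+1)N_1^\eta$ steps. Append the derivation of $\X\times\Y$ from $\T\cup\{U\}$ given by induction for the second child. Since $(N_1+N_2)^\eta-N_2^\eta$ is nondecreasing in $N_2$, it is at least $(2^\eta-1)N_1^\eta=3\Lambda N_1^\eta$. Hence the total length is at most $2(d+1)(N_1+N_2)^\eta$, and the claim holds.

At the root only the inequalities of $Q$ are in force. By Proposition~\ref{thm:points}(b), each of their violation sets is empty or is the set on which one clause (C3) is false. On such a set the three selected bits at a vertex have fixed values of the wrong parity, so one fixed clause of $F$ is false. Therefore $\T\subseteq\T_F$. For a certificate of size $N$, Proposition~\ref{thm:lifting} now gives
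\[
2(d+1)N^\eta\ge s^{\Omega(s)} .
\]
Since $d$ is polynomial in $s$ and $\eta=O(\log s)$, it follows that $\log N=\Omega(s)$. Equation (\ref{eqn:n}) completes the proof.
\end{IEEEproof}

Note that the test points are used only through Proposition~\ref{thm:points}. The bound therefore persists if (T1) pairs may treat $u$, $4x$ and $4w$ as integer. It also persists if any finite set of inequalities satisfied by all test points is added to $Q$ at no charge. Since $f$ is always a spanning tree directed towards node $0$, this includes all subtour elimination constraints.

\section{PMU placement specialization} \label{sec:pmu}
A common use of the domination formulation is to minimize the number of PMUs in the presence of zero-injection buses \cite{Aminifar10}. In that setting every bus is a PMU candidate of unit cost, and no other measurement can be bought. The separation remains valid, and it is caused by the relaxation of $w$ alone.

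\begin{proposition}\label{thm:pmu}
There are connected networks with arbitrarily large $n$ and maximum degree at most six, with a PMU of cost $1$ at every bus and no other measurements than zero injections, for which the following holds. The pure domination formulation has an elementary certificate of size $O(n^9)$. If $w$ is declared continuous, then every certificate has size $2^{\Omega(n^\varepsilon)}$, whether or not $x$ remains integer.
\end{proposition}
\begin{IEEEproof}
Modify the network of Section~\ref{sec:construction} as follows. Give each cell a second guard, adjacent only to its two literal buses. Remove the injections at the clause buses. In each track make the four buses $(T,\ell)$ zero-injection buses, and join them to a new \emph{sink} bus without injection. Place a PMU of cost $1$ at every bus, and put $K=n_c$. The degree bound and (\ref{eqn:n}) are unchanged.

Consider a point of $Q$. Inequality (\ref{eqn:simple}) at the guards $g,g'$ of a cell gives $z_g+z_{q^0}+z_{q^1}\ge1$ and $z_{g'}+z_{q^0}+z_{q^1}\ge1$. The cells are disjoint and the cost is at most $n_c$. Hence each cell has total $z$ value exactly $1$, and $z$ vanishes outside the cells. The two inequalities then force $z_g=z_{g'}=0$ and $z_{q^0}+z_{q^1}=1$. Parts (a) and (b) of Proposition~\ref{thm:structure} follow from (\ref{eqn:simple}) as before.

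Next, sum (\ref{eqn:F3}) over a track and its sink. The left side is nonnegative. On the right side the source contributes at most $1$ and the sink contributes $-1$. Each lane bus contributes at most $0$, as does each gate together with its companion. All these inequalities are therefore tight, and the proof of Proposition~\ref{thm:structure}(c) applies. The proof of Proposition~\ref{thm:upper} uses only Proposition~\ref{thm:structure}, so the same tree is a certificate.

In the test points, set $x=1$ at each bus $(T,\ell)$ and assign the remaining quarter of its injection to the sink. These coordinates are constant, the sink satisfies (\ref{eqn:dom_cover}), and the cost is $n_c$. Thus parts (a) to (c) of Proposition~\ref{thm:points} hold, now with $x$ integer, and the proof of Proposition~\ref{thm:lower} applies.

Finally, take the integer solution in the proof of Proposition~\ref{thm:points}. Set $x=1$ at all buses $(T,\ell)$ and assign the last bus of each distinguished path to its sink. At the bus of the false clause, protect the PMU in place of the injection. The cost is $K+1$, which confirms the choice of $K$.
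\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}
The relaxations in \cite{Sou18} preserve the optimal cost, but this equivalence cannot be strengthened to a polynomial equivalence of branch-and-cut proofs. For both the MTZ and the domination formulation, the minimum certificate size can grow from polynomial to $2^{\Omega(n^\varepsilon)}$ on networks of degree at most six. Integrality constraints that are redundant by total unimodularity can thus carry information that neither split cuts nor branching on continuous variables recovers efficiently.

The result concerns the smallest certificates on constructed networks. It does not assert that a particular branching rule finds the short tree, or that this mechanism accounts for the benchmark timings in \cite{Sou18}. A solver that restores the integrality declarations in presolve, for instance by the methods of \cite{HW25}, is not subject to the lower bound. For the domination formulation, the result shows that such detection can reduce proof size exponentially. No attempt has been made to optimize the exponents. It remains open whether $\varepsilon=1$ is attainable, and whether a superpolynomial separation occurs on planar networks.

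\end{document}
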